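# Testing Goodness-of-Fit for Normal Regressions without Smoothness: The Sharp Detection Boundary under Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which departures from a linear mean can be detected when the errors are normal with constant unknown variance and no smoothness is assumed. A departure is described by its share $q$ of the residual variance and by the ratio $R$ of its largest absolute value to its root mean square. For designs with maximal leverage $o(1/\log n)$ and $R\to\infty$, the minimax detection boundary is, to first order and for all $q\in(0,1)$,
$$R^2\,\frac{\operatorname{arcsech}q}{2\sqrt{1-q^2}}=\log n .$$
A single randomized smooth test attains it without knowing $R$ or $q$. When $R$ is fixed and lies strictly between the largest zeros of the Hermite polynomials of degrees $k$ and $k+1$, with $k\ge2$, the separation rate is $n^{-1/(4k)}$. In that case we obtain the exact asymptotic power and show that it is optimal to spend the level on component $2k$. The identity behind the boundary also gives the exact exponents at which peak-limited and finite-alphabet inputs approach the capacity of the Gaussian channel.

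## 1 Introduction

The normal linear regression is the most widely used model for a conditional distribution, and a misspecified mean is among its most serious failures. Let $Y$ be a real response and $X$ a vector of covariates. We consider
$$H_0:\quad Y\mid X\sim\mathcal N(\theta^\top X,\sigma^2)\quad\text{for some }\theta\text{ and }\sigma>0,$$
against departures in the mean, of any frequency and in any number of variables.

The usual tests look for a pattern in the residuals as a function of $X$. This is true of the Integrated Conditional Moment (ICM) tests of Bierens (1982), Andrews (1997), Stute (1997) and Escanciano (2006). Optimality theory has likewise concentrated on departures with some regularity in $X$; see Guerre and Lavergne (2002), Baraud, Huet and Laurent (2003) and, recently, Sang, Lin and Zhu (2026). If $\sigma$ is known, arbitrary departures are detectable at root mean square size $n^{-1/4}$ (Baraud, 2002). If $\sigma$ is unknown, a departure whose values resemble a normal sample can be absorbed into the error term, however large it is.

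A test of the whole conditional distribution has a further source of power, namely the shape of the residual law. Cui and Li (2024) extend the Principal Component Analysis of Durbin and Knott (1972) to conditional distributions, and their experiments point to this source. With fifteen covariates and a sinusoidal departure in the mean, the omnibus ICM tests have no power. The third and eighth components do have power, and it hardly changes with the frequency. Cui and Li leave open how components should be selected and combined optimally. Their finding raises a more basic question as well: how much misspecification can a normal regression hide from every test?

We answer both questions for this model. Let $q$ be the share of the residual variance due to the departure, and $R$ its peak-to-root-mean-square ratio. Under normal homoskedastic errors and a leverage condition, we show that detection for large $R$ requires $\exp\{(1+o(1))R^2\mathcal E(q)\}$ observations, and that this many suffice. Here
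$$\mathcal E(q)=\frac{1}{2\sqrt{1-q^2}}\log\frac{1+\sqrt{1-q^2}}{q}. \tag{1.1}$$
An equally weighted smooth test, combined with a check of the largest residual, attains this boundary without a learning sample. For fixed $R$ outside a discrete set, we find the exact power envelope and the component that delivers it.

The closest earlier results concern Gaussian mixtures. Kotekal (2024) shows that the noise variance in a normal means model with bounded means can be estimated with error of order $\log\log n/\log n$, and no better. That order appears at one end of our boundary, where we obtain the sharp testing constant. The rates $n^{-1/(4k)}$ occur in Wu and Yang (2020) for estimating $k$-component mixtures with unknown variance.

Our approximation problem has also been studied in information theory. Polyanskiy and Wu (2014) show that the best error is $e^{-\Theta(R^2)}$, with unmatched constants in the exponent. Wu and Verdú (2010) and Polyanskiy and Wu (2020) use Gauss quadrature for related approximations. Ma, Wu and Yang (2024) find the exponent for finitely many atoms up to constant factors, using low-rank moment matrices.

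The new ingredient here is an exact identity. It writes the chi-square distance from normality as a weighted Hilbert–Schmidt distance between a moment matrix and the identity matrix. From it we obtain upper and lower bounds that, for fixed $q$, match up to polynomial factors.

Section 2 presents the decomposition, the test and the detection boundary. Section 3 treats component selection. Section 4 gives numerical values and the application to channel capacity, and Section 5 concludes. Proofs are in the Appendix.

## 2 Tests based on Principal Components

### 2.1 Alternatives without smoothness

We condition on the covariates. Let $\mathbf X$ be the design matrix, $p$ its rank, and $H$ the orthogonal projection onto its column space. Write $\|v\|_n^2=n^{-1}\sum_iv_i^2$ and $\ell=\log n$. We use two assumptions.

**(A1).** $Y=\mathbf X\theta+\delta+\sigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_n)$, $H\delta=0$, and $\theta$, $\delta$ and $\sigma>0$ are unknown.

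**(A2).** $\ell\max_iH_{ii}\to0$.

The condition $H\delta=0$ only defines $\delta$ as the nonlinear part of the mean, so $H_0$ states that $\delta=0$. Assumption (A2) implies $p/n\to0$. It allows any $p=o(n/\log n)$ when the leverages are of comparable size.

For $R\ge1$ and $0<q<1$, the alternative is
$$\mathcal A_n(R,q)=\Big\{(\theta,\delta,\sigma):\ \|\delta\|_\infty\le R\|\delta\|_n,\quad \frac{\|\delta\|_n^2}{\|\delta\|_n^2+\sigma^2}\ge q\Big\}. \tag{2.1}$$
Fix $\alpha\in(0,1)$. The power envelope $\pi_n(R,q)$ is the supremum, over all possibly randomized level-$\alpha$ tests, of the infimum of the power over $\mathcal A_n(R,q)$. These tests may use the design, $R$ and $q$ in any way.

The absence of smoothness in (2.1) is natural in high dimensions. If the design points are at mutual distance at least $s$, any bounded vector $\delta$ is interpolated by disjoint smooth bumps whose derivatives of order $r$ are $O(s^{-r})$. For uniform covariates in dimension $d\gg\log n$, the distance $s$ is of order $\sqrt d$.

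### 2.2 Principal component decomposition of the residual law

Let $\gamma$, $\varphi$ and $\Phi$ denote the standard normal law, density and distribution function. Let $He_j$ be the monic Hermite polynomials for $\gamma$, put $h_j=He_j/\sqrt{j!}$, and let $r_j$ be the largest zero of $He_j$.

For a finite positive measure $G$ with compact support, define
$$f_{q,G}(w)=\int\frac1{\sqrt{1-q}}\,\varphi\Big(\frac{w-\sqrt q\,x}{\sqrt{1-q}}\Big)G(dx).$$
If $G$ is the distribution of the standardized departure, this is the density of the standardized residual. Mehler's formula states that
$$M_q(x,x'):=\sum_{j\ge0}q^jh_j(x)h_j(x')=\frac1{\sqrt{1-q^2}}\exp\Big\{\frac{2qxx'-q^2(x^2+x'^2)}{2(1-q^2)}\Big\}. \tag{2.2}$$
It gives $f_{q,G}(w)=\varphi(w)\int M_{\sqrt q}(w,x)\,G(dx)$. The chi-square distance from normality is therefore
$$D_q(G):=\int\frac{(f_{q,G}-\varphi)^2}{\varphi}=\sum_{j\ge0}q^j\Big(\int h_j\,d(G-\gamma)\Big)^2. \tag{2.3}$$
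In particular, $D_q(G)$ is nondecreasing in $q$.

In (2.3) it is hard to exploit the positivity and the support of $G$. Both become visible if we take the principal components of the pointwise square root of $M_q$. Put
$$\omega=\frac1{\sqrt{1-q^2}},\qquad \lambda=\frac q{1+\sqrt{1-q^2}},$$
$$u(x)=\sqrt\omega\,e^{-(\omega-1)x^2/2},\qquad e_a(x)=\sqrt{u(x)}\;h_a(\sqrt\omega\,x).$$
Since $u\,d\gamma$ is the law $\mathcal N(0,1/\omega)$, the functions $e_a$ are orthonormal in $L^2(\gamma)$.

**Proposition 1.** *For $0<q<1$ and every finite positive measure $G$ with compact support,*
$$D_q(G)=(1-\lambda^2)\sum_{a,b\ge0}\lambda^{a+b}\Big(\int e_ae_b\,dG-\mathbf 1_{\{a=b\}}\Big)^2. \tag{2.4}$$

The question is now how large a corner of the identity matrix the moment matrix of $G$ can reproduce. Define
$$K(R,q)=\max\{k\ge1:\ r_k\le\sqrt\omega\,R\}.$$

**Theorem 1.** *Let $0<q<1$.*

*(a) If $G$ is a finite positive measure on $[-R,R]$ and $K=K(R,q)$, then*
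$$D_q(G)\ge\frac{(1-\lambda^2)\,\lambda^{2K+3}}{64(K+2)^2}.$$

*(b) If $G$ is a finite positive measure supported on at most $k$ points, then $D_q(G)\ge\lambda^{2k}$.*

*(c) If $600k^2\lambda^{2k}\le1-\lambda$, there is a symmetric probability measure $G_{k,q}$, supported on $k$ points of $[-r_k/\sqrt\omega,\ r_k/\sqrt\omega]$, such that*
$$D_q(G_{k,q})\le\frac{600k^2\lambda^{2k}}{1-\lambda}.$$

The measure $G_{k,q}$ is a Gauss–Hermite rule whose nodes are contracted by $\sqrt\omega$ and whose weights are divided by $u$. For $k=K(R,q)$ it is supported on $[-R,R]$. Since $r_k\sim2\sqrt k$, we have, uniformly in $q$ as $R\to\infty$,
$$K\sim\omega R^2/4,\qquad 2K\log(1/\lambda)\sim R^2\mathcal E(q). \tag{2.5}$$

### 2.3 Tests based on the components

We use the Hermite components
$$c_j(w)=n^{-1/2}\sum_{i=1}^nh_j(w_i),\qquad w\in\mathbb R^n,$$
as in Kiefer and Salmon (1983). Like the cosines of Cui and Li, the $h_j$ are orthonormal functions of the probability integral transform. With $J=\lceil\ell^3\rceil$, define a smooth test in the sense of Neyman (1937) by
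$$\phi(w)=\mathbf 1\Big\{\|w\|_\infty>\sqrt{2\ell}\ \ \text{or}\ \ \sum_{j=1}^Jc_j(w)^2>\ell^{11}\Big\}. \tag{2.6}$$

Let $\hat e=(I-H)Y$ and $\hat\tau^2=\sum_i\hat e_i^2/(n-p)$. Draw independent $Z,Z'\sim\mathcal N(0,I_n)$ and set
$$\hat W=\sqrt{1-1/\ell}\,\big(\hat e/\hat\tau+HZ\big)+Z'/\sqrt\ell,\qquad \phi_n=\phi(\hat W). \tag{2.7}$$
The term $HZ$ restores the noise removed by least squares, a device that goes back to Durbin (1961). The term in $Z'$ damps components of very high order. Under $H_0$ the law of $\hat W$ is free of $(\theta,\sigma)$, so exact critical values can also be simulated. The powers of $\ell$ in (2.6) are chosen for convenience.

**Theorem 2.** *Assume (A1)–(A2). Let $R_n\to\infty$, and let $q_n\in(0,1)$ be arbitrary.*

*(i) The size of $\phi_n$ tends to zero. If $\limsup R_n^2\mathcal E(q_n)/\log n<1$, its power tends to one uniformly over $\mathcal A_n(R_n,q_n)$.*

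*(ii) If $\liminf R_n^2\mathcal E(q_n)/\log n>1$, then $\pi_n(R_n,q_n)\to\alpha$.*

The theorem covers vanishing, fixed and dominant shares $q_n$. The first case includes departures bounded by a fixed multiple of the noise level.

**Corollary 1.** *Assume (A1)–(A2), fix $a,B>0$, and consider the alternatives*
$$\|\delta\|_\infty\le B\sigma,\qquad \|\delta\|_n^2\ge a\,\sigma^2B^2\,\frac{\log\log n}{2\log n}.$$
*If $a>1$, the power of $\phi_n$ tends to one uniformly. If $a<1$, the worst-case power of every level-$\alpha$ test is at most $\alpha+o(1)$.*

### 2.4 Role of the constant variance: a simple example

Homoskedasticity under the alternative cannot be dropped. Let $\mathbb B$ be a Brownian motion, and let $T$ be the smaller of $1$ and its exit time from $(-a,a)$. For an independent standard normal $\varepsilon$, the strong Markov property gives
$$\mathbb B_T+\sqrt{2-T}\,\varepsilon\sim\mathcal N(0,2).$$
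Draw the conditional means and variances of the observations as independent copies of $(\mathbb B_T,\,2-T)$. The data then have exactly a null distribution. Yet the departure in the mean has fixed size, and its peak ratio $a/\sqrt{\mathbb ET}$ is close to one for small $a$. Misspecification of the mean and of the variance can thus cancel completely.

## 3 Component Selection

Equal weights are optimal to first order when $R\to\infty$. When $R$ is fixed, a single component determines the minimax power. Suppose that $r_k<R<r_{k+1}$ for some $k\ge2$; note that $r_2=1$. Define
$$\Delta_k(R)=-\frac{(k-1)!}{\sqrt{(2k)!}}\,\frac{He_{k+1}(R)}{He_{k-1}(R)}>0.$$
With $z_\alpha=\Phi^{-1}(1-\alpha)$, consider the test
$$\phi_{n,k}=\max\big(\phi_n,\ \mathbf 1\{c_{2k}(\hat W)<-z_\alpha\}\big). \tag{3.1}$$

**Theorem 3.** *Assume (A1)–(A2). Fix $k\ge2$ and $R\in(r_k,r_{k+1})$, and suppose that $\sqrt n\,q_n^k\to t\in(0,\infty)$. Then*
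$$\pi_n(R,q_n)\to\Phi\big(t\,\Delta_k(R)-z_\alpha\big).$$
*The size of $\phi_{n,k}$ tends to $\alpha$, and its worst-case power over $\mathcal A_n(R,q_n)$ tends to the same limit as $\pi_n(R,q_n)$.*

The separation rate for $\|\delta\|_n/\sigma$ is therefore $n^{-1/(4k)}$. Asymptotically the whole level goes to a one-sided test of component $2k$. The least favorable departures produce no drift in the first $2k-1$ components. The other components enter only through $\phi_n$, which catches easier departures at a vanishing cost in size.

A sinusoid with evenly spread phases has peak ratio $\sqrt2$. It falls in the case $k=2$, where $\Delta_2(R)=(3-R^2)/\sqrt{24}$. Its frequency and the number of covariates do not enter the power bound. This agrees with the pattern reported by Cui and Li, although their component statistics differ from ours.

## 4 Numerical Values and an Application

### 4.1 Numerical values

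Table 1 evaluates (1.1). For comparison, the usual bounds for a truncated normal and for the unmodified Gauss rule give the exponents $1/2$ and $\frac12\log(1/q)$. Both are strictly smaller than $\mathcal E(q)$ for every $q\in(0,1)$. Table 2 lists the first cases of Theorem 3.

**Table 1.** The exponent of the required sample size.

| $q$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|
| $\mathcal E(q)$ | 2.649 | 1.504 | 1.066 | 0.760 | 0.601 | 0.536 |

**Table 2.** The optimal component for a fixed peak ratio.

| Range of $R$ | Component | Separation rate |
|---|---|---|
| $(1,\ 1.732)$ | 4 | $n^{-1/8}$ |
| $(1.732,\ 2.334)$ | 6 | $n^{-1/12}$ |
| $(2.334,\ 2.857)$ | 8 | $n^{-1/16}$ |
| $(2.857,\ 3.324)$ | 10 | $n^{-1/20}$ |

### 4.2 An application to the Gaussian channel

Consider the channel $S\mapsto S+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$ and $\mathbb ES^2\le P$. Its capacity is $\frac12\log(1+P)$. Let $\Gamma(A)$ be the capacity lost by also requiring $|S|\le A$. Let $\Gamma_m$ be the capacity lost by requiring instead that $S$ take at most $m$ values. These are the quantities studied by Polyanskiy and Wu (2014) and Wu and Verdú (2010). Theorem 1 determines both up to polynomial factors.

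**Corollary 2.** *Fix $P>0$ and put $q=P/(1+P)$, so that $\lambda=P/(1+P+\sqrt{1+2P})$. As $A\to\infty$ and $m\to\infty$,*
$$\log\Gamma(A)=2K(A/\sqrt P,q)\log\lambda+O(\log A),\qquad \log\Gamma_m=2m\log\lambda+O(\log m).$$
*In particular, $-A^{-2}\log\Gamma(A)\to\mathcal E(q)/P$.*

## 5 Conclusion

In a homoskedastic normal regression, the shape of the residuals reveals a misspecified mean up to an explicit limit. Under (A2), that limit depends on the share $q$ and the peak ratio $R$, and on neither the frequency nor the dimension. For large $R$, equal weights reach it to first order. For fixed $R$, the zeros of the Hermite polynomials identify the component to use.

We have not determined the power at the exceptional values $R=r_k$, or on the boundary in Theorem 2. The testing results are asymptotic, and the finite-sample calibration of (2.6) remains to be studied.

## Appendix A: Proofs

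The letter $C$ denotes constants that may change from line to line. We use the following classical facts (Szegő, 1975; the inequality in the first is due to Indritz, 1961).

- We have $h_j'=\sqrt j\,h_{j-1}$, $\ xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$, and $|h_j(x)|\le e^{x^2/4}$.
- $He_k$ is the characteristic polynomial of the Jacobi matrix $(\int xh_ah_b\,d\gamma)_{a,b<k}$. The zeros of consecutive polynomials interlace, $r_k<2\sqrt k$, and $r_k\sim2\sqrt k$.
- The Gauss rule $Q_k$ is a symmetric probability measure on the zeros of $He_k$. It agrees with $\gamma$ on polynomials of degree less than $2k$.

The identity $He_{k+1}=xHe_k-He_k'$, evaluated at $r_{k+1}$, gives $r_{k+1}=\sum_z(r_{k+1}-z)^{-1}$, where $z$ runs over the zeros of $He_k$. Hence
$$r_{k+1}-r_k\ge1/r_{k+1}. \tag{A.1}$$

Finally, $\mathcal E(q)=\frac12\sum_{i\ge0}(1-q^2)^i/(2i+1)$. Thus $\mathcal E$ is continuous and decreasing on $(0,1]$, with $\mathcal E(1)=1/2$. By (1.1), $\mathcal E(q)\sim\frac12\log(1/q)$ as $q\to0$. It follows that $\log\mathcal E(q)$ is a uniformly continuous function of $\log q$.

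**Proof of Proposition 1.** The definitions give
$$\omega=\frac{1+\lambda^2}{1-\lambda^2},\qquad q\omega=\frac{2\lambda}{1-\lambda^2},\qquad q^2\omega^2=\omega^2-1.$$
By (2.2),
$$M_q(x,x')=\omega\exp\{q\omega^2xx'-\tfrac12(\omega^2-1)(x^2+x'^2)\},$$
$$(1-\lambda^2)M_\lambda(\sqrt\omega x,\sqrt\omega x')^2=\exp\{q\omega^2xx'-\tfrac12(\omega^2-\omega)(x^2+x'^2)\}.$$
The ratio of these expressions is $u(x)u(x')$. Therefore
$$M_q(x,x')=(1-\lambda^2)\Big(\sum_a\lambda^ae_a(x)e_a(x')\Big)^2.$$
Another application of (2.2) gives
$$(1-\lambda^2)\sum_a\lambda^{2a}e_a(x)^2=(1-\lambda^2)\,u(x)\,M_{\lambda^2}(\sqrt\omega x,\sqrt\omega x)=1.$$
All these series converge absolutely and uniformly on compact sets. Expanding the square on the right of (2.4) now yields $\iint M_q\,dG\,dG-2G(\mathbb R)+1$. Expanding (2.3) yields the same expression. ∎

**Proof of Theorem 1.** Write $E_{ab}=\int e_ae_b\,dG-\mathbf 1_{\{a=b\}}$.

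(a) Put $L=\sqrt\omega R$, so that $L<r_{K+1}$. A top unit eigenvector of the Jacobi matrix of size $K+2$ gives a polynomial $f=\sum_{a\le K+1}f_ah_a$ with
$$\int f^2\,d\gamma=1,\qquad\int tf(t)^2\,\gamma(dt)=r_{K+2}.$$
Write $g(t)=(L-t)f(t)=\sum_{b\le K+2}g_bh_b(t)$. The three-term recurrence shows that $\|g\|_{L^2(\gamma)}\le L+2\sqrt{K+2}\le4\sqrt{K+2}$. Since $fg\ge0$ on $[-L,L]$, (A.1) gives
$$\sum_{a,b}f_ag_bE_{ab}=\int u(x)\,(fg)(\sqrt\omega x)\,G(dx)-\int fg\,d\gamma\ \ge\ r_{K+2}-L\ \ge\ \frac1{2\sqrt{K+2}}.$$
By Cauchy–Schwarz,
$$\sum_{a\le K+1,\ b\le K+2}E_{ab}^2\ge\frac1{64(K+2)^2}.$$
Each of these terms has weight at least $(1-\lambda^2)\lambda^{2K+3}$ in (2.4).

(b) The matrix with entries $\lambda^{(a+b)/2}\int e_ae_b\,dG$ has rank at most $k$. By the Schmidt–Eckart–Young theorem, its squared Hilbert–Schmidt distance from $\operatorname{diag}(1,\lambda,\lambda^2,\dots)$ is at least $\sum_{a\ge k}\lambda^{2a}$. Now apply (2.4).

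(c) The even moments of $Q_k$ do not exceed those of $\gamma$. Indeed, the Hermite interpolant of $t^{2r}$ at the nodes has degree less than $2k$. It lies below $t^{2r}$, because the derivative of order $2k$ of $t^{2r}$ is nonnegative.

It follows that $\int e^{st^2/2}\,dQ_k\le(1-s)^{-1/2}$ for $0<s<1$. Take $s=1-1/(4k)$ and use $t^2\le4k$ at the nodes. This gives
$$\int e^{t^2/2}\,Q_k(dt)\le2\sqrt{ek}\le4\sqrt k. \tag{A.2}$$

For each node $t$, let $G^0$ place mass $Q_k(\{t\})/u(t/\sqrt\omega)$ at $t/\sqrt\omega$. Then $\int e_ae_b\,dG^0=\int h_ah_b\,dQ_k$. Hence $E_{ab}=0$ when $a+b<2k$, and $|E_{ab}|\le5\sqrt k$ for all $a,b$ by (A.2). Consequently
$$D_q(G^0)\le25k(1-\lambda^2)\sum_{r\ge2k}(r+1)\lambda^r\le\frac{150k^2\lambda^{2k}}{1-\lambda}\le\frac14.$$
The term $j=0$ of (2.3) shows that $G^0(\mathbb R)\ge1/2$. Put $G_{k,q}=G^0/G^0(\mathbb R)$. This normalization removes the term $j=0$ and multiplies the other terms by at most four. ∎

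The testing results require three lemmas. For $W\in\mathbb R^n$, write
$$\mathcal B(W)=\{w:\|w-W\|_\infty\le\ell/\sqrt n\},$$
and let $\mathcal R_n$ be the event that $\phi=1$ throughout $\mathcal B(W)$. Put $y=\sqrt{2\ell}+1/\sqrt{2\ell}$, so that $e^{y^2/4}\le C\sqrt n$.

**Lemma 1.** *Let $W=\sqrt q\,\xi+\sqrt{1-q}\,\varepsilon$, where $\xi\in\mathbb R^n$ is fixed and $0\le q\le1-1/\ell$. Let $G$ be the empirical distribution of the $\xi_i$, and let $G'$ be its restriction to $\{x:2\sqrt q\,|x|\le(1+q)y\}$.*

*(a) If $q=0$, then with probability tending to one, $\phi=0$ throughout $\mathcal B(W)$.*

*(b) $\mathbb P(\mathcal R_n)\to1$ uniformly over all $(q,\xi)$ with $nD_q(G')\ge\ell^{18}$.*

**Proof.** Put $f=f_{q,G}$, $\tilde f=f_{q,G'}$, $T=\int_{|w|>y}f$ and $N=\sqrt{nD_q(G')}$. If $nT>\ell$, independence gives $\mathbb P(\|W\|_\infty\le y)\le e^{-nT}\le1/n$. For large $n$, the event $\|W\|_\infty>y$ implies $\mathcal R_n$. We may therefore assume that $T\le\ell/n$. This also holds in case (a).

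*Step 1: truncation.* Let $v=1-q$, and let $\nu$ be the $\mathcal N(\mu,v)$ density, where $\mu\ge0$ by symmetry. The function $g(w)=e^{w^2/4}\nu(w)$ is proportional to a normal density with variance at most $2v$ and mode $2\mu/(1+q)$. Also $g(-w)\le g(w)$ for $w\ge0$.

If the mode is at most $y$, then $\int_{|w|>y}g\le C\sqrt v\,g(y)$. If the mode exceeds $y$, then $\int_{|w|\le y}g\le C\sqrt v\,g(y)$. With $z=(y-\mu)/\sqrt v\le C\ell$, the Mills ratio bound gives
$$\sqrt v\,g(y)=e^{y^2/4}\varphi(z)\le C\ell\sqrt n\int_{|w|>y}\nu.$$
For $\mu=\sqrt q\,|x|$, the first case corresponds to $G'$ and the second to $G-G'$. Integrating over $x$, we obtain
$$\int e^{w^2/4}\,\big|f\mathbf 1_{[-y,y]}-\tilde f\big|\le C\ell\sqrt n\,T\le C\ell^2/\sqrt n. \tag{A.3}$$

*Step 2: the drift.* Let $a_j=\int h_j(\tilde f-\varphi)$, so that $n\sum_{j\ge0}a_j^2=N^2$. By (A.3), $\sqrt n\,|a_0|\le C\ell^2$.

Put $\bar q=q(1+1/\ell)\le1-\ell^{-2}$. On the support of $G'$, (2.2) gives $M_{\bar q}(x,x)\le\ell e^{2y^2}\le C\ell n^4$. Hence, for large $n$,
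$$\sum_{j>J}a_j^2\le\int\sum_{j>J}q^jh_j^2\,dG'\le C(1+1/\ell)^{-J}\ell n^4\le1/n.$$
It follows that the vector $a=(a_1,\dots,a_J)$ satisfies $\sqrt n\,\|a\|_2\ge N-C\ell^2$.

*Step 3: the fluctuations.* By (A.3) and Cauchy–Schwarz,
$$V:=\int_{-y}^ye^{w^2/2}f\le C\ell^2+\int_{-y}^ye^{w^2/2}\varphi+\frac N{\sqrt n}\Big(\int_{-y}^ye^{w^2}\varphi\Big)^{1/2}\le C(\ell^2+N).$$
Define
$$\bar c_j=n^{-1/2}\sum_ih_j(W_i)\mathbf 1\{|W_i|\le y\},\qquad U=n^{-1}\sum_ie^{W_i^2/4}\mathbf 1\{|W_i|\le y\}.$$
Then $\operatorname{Var}\bar c_j\le V$ and $\mathbb EU^2\le V$. By (A.3), $|\mathbb E\bar c_j-\sqrt n\,a_j|\le C\ell^2$ for $j\ge1$.

Suppose that $w\in\mathcal B(W)$ and $\|w\|_\infty\le\sqrt{2\ell}$. Then every $|W_i|\le y$, and the mean value theorem gives $|c_j(w)-\bar c_j|\le C\ell\sqrt j\,U$. Thus, simultaneously for all such $w$,
$$\big\|(c_j(w))_{1\le j\le J}-\sqrt n\,a\big\|_2\le\Xi,$$
where the random variable $\Xi$ satisfies
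$$\mathbb E\Xi^2\le C(J\ell^4+J^2\ell^2V)\le C\ell^8(\ell^2+N).$$

In case (a), $N=0$ and $\Xi^2=O_p(\ell^{10})$. Moreover $2n\{1-\Phi(\sqrt{2\ell}-\ell/\sqrt n)\}\to0$. These two facts prove (a).

In case (b), $N\ge\ell^9$, so $\mathbb P(\Xi>N/4)\le C/\ell$. When $\Xi\le N/4$, every such $w$ has $\sum_{j=1}^Jc_j(w)^2\ge N^2/4>\ell^{11}$ for large $n$. The remaining points of $\mathcal B(W)$ are rejected by the first condition in (2.6). ∎

**Lemma 2.** *Assume (A1)–(A2) and $R\le\sqrt{2\ell}$. Uniformly over $H_0$ and $\mathcal A_n(R,q)$, there is a random vector $W$ with the following properties.*

*(a) $\mathbb P(\hat W\in\mathcal B(W))\to1$.*

*(b) $W$ has the law of $\sqrt{q^*}\,\xi+\sqrt{1-q^*}\,\varepsilon'$, where $q^*$ is nonrandom and $\xi$ is independent of $\varepsilon'\sim\mathcal N(0,I_n)$. Under $H_0$, $q^*=0$. Under the alternative, $(1-1/\ell)q\le q^*\le1-1/\ell$ and $\|\xi\|_\infty\le R+o_p(1)$.*

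*(c) If $R$ and $k\ge2$ are fixed and $q^*\to0$, then $c_{2k}(\hat W)-c_{2k}(W)=o_p(1)$.*

**Proof.** Put $\rho^2=n\|\delta\|_n^2/(n-p)$ and $\tau^2=\sigma^2+\rho^2$. Define $W$ by (2.7), with $\tau$ in place of $\hat\tau$.

We have $\mathbb E\hat\tau^2=\tau^2$ and $\operatorname{Var}\hat\tau^2\le2\tau^4/(n-p)$. Hence $s:=\tau/\hat\tau-1=O_p(n^{-1/2})$. Also $\|\hat e/\tau\|_\infty=O_p(\sqrt\ell)$, so $\|\hat W-W\|_\infty=O_p(\sqrt{\ell/n})$. This proves (a).

Put $q^*=(1-1/\ell)\rho^2/\tau^2$. The vector $W$ is normal, with mean $\sqrt{1-1/\ell}\,\delta/\tau$ and covariance $(1-q^*)I+q^*H$. Under $H_0$ take $\xi=0$. Otherwise take $\xi=\delta/\rho+HZ''$ for a standard normal vector $Z''$. By (A2), $\|HZ''\|_\infty=o_p(1)$. This proves (b).

For (c), write $\hat W-W=s(W-\eta)$, where $\eta=\sqrt{1-1/\ell}\,HZ+Z'/\sqrt\ell$ and $\|\eta\|_n=o_p(1)$. Taylor's formula gives
$$c_{2k}(\hat W)-c_{2k}(W)=\sqrt n\,s\cdot\frac1n\sum_ih_{2k}'(W_i)(W_i-\eta_i)+o_p(1).$$
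The part involving $\eta$ is $o_p(1)$ by Cauchy–Schwarz. By (b) and $q^*\to0$, the average of $h_{2k}'(W_i)W_i$ converges in probability to $\sqrt{2k}\int h_{2k-1}h_1\,d\gamma=0$. ∎

**Lemma 3.** *Assume (A2). Let $q'=q_n'\in(0,1)$ and $R'=R_n'\le2\sqrt\ell$. Let $G=G_n$ be symmetric probability measures on $[-R',R']$ whose second moments tend to one. Draw $\xi_1,\dots,\xi_n$ independently from $G$, and define a prior by*
$$\mathbf X\theta=\sqrt{q'}\,H\xi,\qquad\delta=\sqrt{q'}\,(I-H)\xi,\qquad\sigma^2=1-q'.$$
*Under this prior the $Y_i$ are marginally i.i.d. with density $f_{q',G}$, and*
$$\|\delta\|_n^2=q'(1+o_p(1)),\qquad\|\delta\|_\infty\le\sqrt{q'}\,R'(1+o_p(1)).$$

**Proof.** The first claim follows from $Y=\sqrt{q'}\,\xi+\sqrt{1-q'}\,\varepsilon$. Next, $\operatorname{Var}\|\xi\|_n^2\le CR'^2/n$ and $\mathbb E\|H\xi\|_n^2\le Cp/n$, which gives the claim on $\|\delta\|_n$. Finally, $\sum_jH_{ij}^2=H_{ii}$. Hoeffding's inequality therefore gives $\|H\xi\|_\infty\le2R'(\ell\max_iH_{ii})^{1/2}$ with probability at least $1-2/n$. ∎

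Suppose that such a prior gives an alternative set probability tending to one. Since $\mathcal N(0,I_n)$ belongs to $H_0$, the worst-case power of a level-$\alpha$ test on that set is at most the Neyman–Pearson power for $\varphi^{\otimes n}$ against $f_{q',G}^{\otimes n}$, plus $o(1)$.

**Proof of Theorem 2.** (i) The size claim follows from Lemmas 1(a) and 2.

For the power, choose $\zeta\in(0,1)$ such that $R_n^2\mathcal E(q_n)\le(1-\zeta)\ell$ eventually. Then $R_n\le\sqrt{2\ell}$. Choose $q_0<1$ with $\mathcal E(q_0)\le(1+\zeta)/2$, and put $q^\circ=\min\{(1-1/\ell)q_n,\ q_0\}$. Then
$$\mathcal E(q^\circ)\le(1+\zeta+o(1))\,\mathcal E(q_n).$$

Apply Lemma 2, and condition on a value of $\xi$ with $\|\xi\|_\infty\le R_n+1$. We have $q^*\ge q^\circ$. At $q^\circ$, the number $\lambda$ stays away from one and $K(R_n+1,q^\circ)=O(\ell)$. Theorem 1(a) and (2.5) give, uniformly,
$$D_{q^*}(G')\ge D_{q^\circ}(G')\ge C^{-1}\ell^{-2}\exp\{-(1+o(1))R_n^2\mathcal E(q^\circ)\}\ge n^{-1+\zeta^2+o(1)}.$$
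Lemmas 1(b) and 2(a) now show that the power tends to one uniformly.

(ii) The constant test gives $\pi_n\ge\alpha$. For the reverse bound, replace $R_n$ by $\min(R_n,2\sqrt\ell)$. This shrinks the alternative and preserves the hypothesis. By passing to subsequences, we may assume that $q_n\to q_\infty\in[0,1]$.

Suppose first that $q_\infty<1$. Put $q'=(1+\zeta)q_n$ and $R'=(1-\zeta)R_n$. For a small fixed $\zeta>0$, $q'$ stays away from one and $\liminf R'^2\mathcal E(q')/\ell>1$. Let $K=K(R',q')$ and $G=G_{K,q'}$. Then $K\to\infty$ and $K=O(\ell)$.

Theorem 1(c) and (2.5) give $nD_{q'}(G)\to0$. The term $j=2$ of (2.3), together with $\lambda\le q'$, gives
$$\Big|\int x^2\,dG-1\Big|\le\sqrt{2D_{q'}(G)}\,/q'\le CK\lambda^{K-1}\to0. \tag{A.4}$$
Thus the prior of Lemma 3 gives $\mathcal A_n(R_n,q_n)$ probability tending to one. The chi-square divergence of $f_{q',G}^{\otimes n}$ from $\varphi^{\otimes n}$ is $(1+D_{q'}(G))^n-1$, which tends to zero. Hence $\pi_n\le\alpha+o(1)$.

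Now suppose that $q_\infty=1$. Then $\liminf R_n^2/(2\ell)>1$. Put $R'=\sqrt{2\ell}$ and $1-q'=(1-q_n)/2$, and let $G$ be $\gamma$ conditioned on $[-R',R']$. The prior of Lemma 3 again concentrates on $\mathcal A_n(R_n,q_n)$. The total variation distance between $f_{q',G}^{\otimes n}$ and $\varphi^{\otimes n}$ is at most $2n\{1-\Phi(R')\}$, which tends to zero. ∎

**Proof of Corollary 1.** Put $\rho_n^2=aB^2\log\ell/(2\ell)$, $R_n=B/\rho_n$ and $q_n=\rho_n^2/(1+\rho_n^2)$. Then $R_n^2\mathcal E(q_n)/\ell\to1/a$. The stated alternatives lie in $\mathcal A_n(R_n,q_n)$, so Theorem 2(i) settles the case $a>1$.

For $a<1$, use the first prior in the proof of Theorem 2(ii). By Lemma 3,
$$\|\delta\|_n^2/\sigma^2=(1+\zeta+o_p(1))\rho_n^2,\qquad\|\delta\|_\infty/\sigma\le B(1-\zeta)\sqrt{1+\zeta}+o_p(1).$$
Since $(1-\zeta)\sqrt{1+\zeta}<1$, this prior concentrates on the stated alternatives. ∎

**Proof of Theorem 3.** *Step 1: an extremal moment problem.* Consider the probability measures on $[-R,R]$ that match the first $2k-1$ moments of $\gamma$. We claim that the maximum of $\int h_{2k}\,dG$ over them is $-\Delta_k(R)$, and that a symmetric measure $G_R$ attains it. This measure is the Gauss–Lobatto rule, which we construct as in Golub (1973).

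Put $b=-He_{k+1}(R)/He_{k-1}(R)$. Interlacing gives $b>0$, and the recurrence gives $k-b=R\,He_k(R)/He_{k-1}(R)>0$. In the Jacobi matrix of size $k+1$, replace the last off-diagonal entry $\sqrt k$ by $\sqrt{k-b}$. The characteristic polynomial becomes $He_{k+1}+b\,He_{k-1}$, which vanishes at $\pm R$. Its zeros interlace those of $He_k$, so $\pm R$ are its extreme zeros.

Let $G_R$ be the spectral measure of the modified matrix at the first coordinate vector. It is symmetric and supported on these zeros. Its moments are weighted sums over closed paths starting at the first coordinate. No such path of length less than $2k$ uses the modified entry, and exactly one of length $2k$ does. Therefore the first $2k-1$ moments are those of $\gamma$, and the moment of order $2k$ is smaller by $(k-1)!\,b$. This gives $\int h_{2k}\,dG_R=-\Delta_k(R)$.

Write the characteristic polynomial as $(x^2-R^2)v(x)$, with $v$ monic of degree $k-1$. For any competing $G$,
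$$0\le\int(R^2-x^2)v(x)^2\,d(G-G_R)=-\int x^{2k}\,d(G-G_R).$$
This proves the claim.

*Step 2: the bound on power.* Fix $R'\in(r_k,R)$ and $\zeta>0$. Put $q'=(1+\zeta)q_n$ and $G=G_{R'}$. The prior of Lemma 3 concentrates on $\mathcal A_n(R,q_n)$. Since $|\int h_j\,dG|\le e^{R^2/4}$ for all $j$, Mehler's expansion gives
$$\sqrt n\,(f_{q',G}/\varphi-1)\to-(1+\zeta)^k\,t\,\Delta_k(R')\,h_{2k}\quad\text{in }L^2(\gamma).$$
This convergence implies local asymptotic normality. The Neyman–Pearson power therefore tends to $\Phi((1+\zeta)^kt\Delta_k(R')-z_\alpha)$. Letting $\zeta\downarrow0$ and $R'\uparrow R$ gives
$$\limsup\pi_n(R,q_n)\le\Phi(t\Delta_k(R)-z_\alpha).$$

*Step 3: attainment.* Under $H_0$, Lemma 2(c) and the central limit theorem give $c_{2k}(\hat W)\to_d\mathcal N(0,1)$. The size of $\phi_{n,k}$ therefore tends to $\alpha$.

Take any sequence of alternatives and apply Lemma 2. Condition on any sequence of vectors $\xi$ with $\|\xi\|_\infty\le R+o(1)$, and let $G_n$ be their empirical distributions. For large $n$, the restriction in Lemma 1 removes no mass. Along subsequences with $nD_{q^*}(G_n)\ge\ell^{18}$, we thus have $\mathbb P(\mathcal R_n\mid\xi)\to1$.

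Along subsequences with $nD_{q^*}(G_n)<\ell^{18}$, (2.3) gives
$$\Big(\int h_j\,dG_n\Big)^2\le\frac{\ell^{18}}{n(q^*)^j},\qquad j\ge1.$$
Since $q^*\ge(1-1/\ell)q_n$ and $q_n\asymp n^{-1/(2k)}$, the right side tends to zero for $j<2k$. Every weak limit of $G_n$ is therefore admissible in Step 1, so $\limsup\int h_{2k}\,dG_n\le-\Delta_k(R)$. The same inequality with $j=2k$ then forces $q^*\to0$. Moreover,
$$\mathbb E[c_{2k}(W)\mid\xi]=\sqrt n\,(q^*)^k\int h_{2k}\,dG_n\le-t\Delta_k(R)+o(1).$$
Given $\xi$, the variables $h_{2k}(W_i)$ are independent, their fourth moments are bounded, and their variances tend uniformly to one. Lyapunov's theorem yields, for every $\zeta>0$,
$$\liminf\mathbb P\big(c_{2k}(W)<-z_\alpha-\zeta\mid\xi\big)\ge\Phi(t\Delta_k(R)-z_\alpha-\zeta).$$

The sequence of vectors $\xi$ was arbitrary, so we may average over $\xi$. If $q^*$ stays away from zero, only the first case can occur for large $n$, and $\mathbb P(\mathcal R_n)\to1$. If $q^*\to0$, the two cases together show that
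$$\liminf\mathbb P\big(\mathcal R_n\cup\{c_{2k}(W)<-z_\alpha-\zeta\}\big)\ge\Phi(t\Delta_k(R)-z_\alpha-\zeta).$$
Parts (a) and (c) of Lemma 2, followed by $\zeta\downarrow0$, give the required lower bound on the power of $\phi_{n,k}$. Multiplying this test by a factor that tends to one makes its size at most $\alpha$. Together with Step 2, this proves both limits. ∎

**Proof of Corollary 2.** Constants may now depend on $P$. Let $G$ be the law of $S/\sqrt P$, with second moment $m_2\le1$. Computing the entropy of the output gives
$$\tfrac12\log(1+P)-I(S;S+\varepsilon)=\operatorname{KL}(f_{q,G}\,\|\,\varphi)+\tfrac q2(1-m_2). \tag{A.5}$$

*Lower bounds.* Let $d$ be the bound of Theorem 1(a) with $R=A/\sqrt P$, or that of Theorem 1(b) with $k=m$, as appropriate. Put $n=\lceil d^{-1}\log^{19}(1/d)\rceil$, so that $nd\ge\ell^{18}$ when $d$ is small.

Draw $\xi_1,\dots,\xi_n$ from any admissible $G$. Every restriction of their empirical distribution has $D_q\ge d$. By Lemma 1, the test $\phi$ separates $f_{q,G}^{\otimes n}$ from $\varphi^{\otimes n}$, with errors that tend to zero uniformly in $G$. Pinsker's inequality then gives $n\operatorname{KL}(f_{q,G}\|\varphi)\ge1$ for all small $d$. By (A.5), the capacity loss is at least $1/n$, which gives the stated lower bounds.

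*Upper bounds.* Start from $G=G_{k,q}$ and put $s=m_2^{-1/2}$. As in (A.4), $|s-1|\le Ck\lambda^k$. The construction and (A.2) give $\int e^{x^2/2}\,dG\le8\sqrt k$. For large $k$ and $s'$ between $1$ and $s$, it follows that
$$\Big|\frac{\partial}{\partial s'}\int h_j(s'x)\,dG\Big|\le\sqrt j\int|x|e^{s'^2x^2/4}\,dG\le C\sqrt{jk}.$$
Let $G^s$ be the image of $G$ under $x\mapsto sx$. It has second moment one, and (2.3) gives $D_q(G^s)\le Ck^3\lambda^{2k}$. Since $\operatorname{KL}\le D_q$, the loss in (A.5) obeys the same bound.

For $\Gamma_m$, take $k=m$. For $\Gamma(A)$, take $k=K(A/\sqrt P,q)-1$. Because $s-1$ is exponentially small, (A.1) shows that $s\,r_k\le r_{k+1}$ for large $k$. The input then satisfies $|S|\le A$. ∎
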